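# Beyond t-closeness: tight worst-case class sizes for non-discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruggieri controls the discrimination in a released table by generalizing it until it is t-close. With equivalence classes of about $k$ tuples, the risk difference certified in this way is of order at least $1/k$ in the worst case, even for tables in statistical parity. We determine how far this can be improved, for binary decisions and tables in which every combination of group and decision has a share bounded away from zero. For two groups, we construct classes of about $k$ tuples such that no union of classes exceeds the overall risk difference by more than $O(1/k^2)$. This is optimal in the worst case, even when class size is averaged over tuples. If unions may rise by $\alpha$ and fall by $\beta\ge\alpha$, the worst-case size needed for the largest class is $\Theta(1/\sqrt{\alpha\beta})$. With any fixed number of protected groups, each measured against its own overall risk difference, we achieve $O(k^{-4/3})$, and no larger exponent holds for all numbers of groups. The lower bounds concern large tables in which every union of classes is a context of possible discrimination.

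**Keywords.** Non-discrimination, α-protection, t-closeness, Simpson's paradox, lower bounds.

## 1 Introduction

Generalization protects micro-data by partitioning tuples into equivalence classes and giving the members of a class a common description. Larger classes permit stronger guarantees but destroy more detail. For t-closeness [14], the relation between the two is known: classes of $k$ tuples correspond to $t$ of order $1/k$ [17].

Ruggieri [15] showed that generalization can also control discrimination. A table is α-protective if, in every context, the rate of negative decisions for the protected group exceeds that for the unprotected group by at most $\alpha$. He proved that a t-close table is $2t$-protective, and derived the sanitization algorithms *dMondrian* and *dSabre*. The argument covers every union of classes, so it holds whatever attributes describe the contexts. He also gave an example attaining his bound.

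This leaves open whether t-closeness is an economical way to obtain α-protection. There are two reasons for doubt:

- α-protection is one-sided, whereas t-closeness bounds an absolute value. In [15, Sect. 3.1] this is called a "minor difference".
- t-closeness suppresses Simpson's paradox altogether, although the paradox can lower a disparity as well as raise it.

In this paper, we show that these two features are worth exactly a square root in class size. The whole dataset is itself a context, so no generalization can go below its overall risk difference [15, Ex. 21]. We therefore study the *excess* over that value. The table gives the worst-case class size for excess $\alpha$ on all unions, for large datasets whose cell proportions are bounded away from zero.

| Requirement | Class size | Where |
|---|---|---|
| Certified through t-closeness | $\Omega(1/\alpha)$ | Prop. 4 |
| One-sided, as in α-protection | $\Theta(1/\sqrt\alpha)$, largest or mean | Cors. 8, 12 |
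| In addition, a fall of at most $\beta\ge\alpha$ | $\Theta(1/\sqrt{\alpha\beta})$, largest | Cor. 8, Thm. 13 |
| One-sided, $g\ge5$ protected groups | $O(\alpha^{-3/4})$ and $\Omega(\alpha^{-(3g-2)/(4g+4)})$, largest | Thms. 16, 17 |

The construction makes the classes deliberately unbalanced. A union that collects rounding errors against the protected group then also collects confounding in its favor. The lower bounds hold for all partitions, however they are computed.

Sect. 2 fixes notation and states the limit of t-closeness. Sect. 3 gives the construction and Sect. 4 the matching lower bounds. Sect. 5 derives consequences for information loss and for other measures, and Sect. 6 treats several protected groups. Related work and conclusions follow. Appendix A proves the lower bound for several groups.

## 2 Preliminaries

As in [15], each tuple has potentially non-discriminatory (PND) attributes, a group and a decision. We identify a set of tuples with its contingency table $x=(a,b,c,d)$. Here $a$ and $b$ count protected tuples with negative and positive decision, and $c$ and $d$ count the corresponding unprotected tuples. We call these the four *kinds*. For any $x\in\mathbb R^4$, put $n_1(x)=a+b$, $n_2(x)=c+d$ and $n(x)=n_1(x)+n_2(x)$. When both groups are present, the risk difference is
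$$RD(x)=\frac a{n_1(x)}-\frac c{n_2(x)}=\frac{ad-bc}{n_1(x)\,n_2(x)}.$$

The dataset $\mathcal R$ has table $v$ and size $n$. It is *γ-regular* if every entry of $v$ is at least $\gamma n$, where $0<\gamma\le1/4$. It is in *parity* if $RD(v)=0$.

A partition $\mathcal P$ of $\mathcal R$ is released by replacing each PND value with its range in the class. Groups and decisions are unchanged. The *discernibility* [2, 13] of $\mathcal P$ is $DM=\sum_{u\in\mathcal P}n(u)^2$. We call $DM/n$ the *mean class size*: it is the expected size of the class of a random tuple.

**Definition 1.** The *excess* of $\mathcal P$ is the maximum of $RD(U)-RD(v)$, and its *deficit* is the maximum of $RD(v)-RD(U)$. Both maxima are over the unions $U$ of classes that contain both groups.

Ignoring single-group unions only strengthens our lower bounds, and our constructions have none. Hence the conventions of [15] on tokenism play no role.

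**Lemma 2.** *If every class contains both groups and $\mathcal P$ has excess at most $\alpha$, then the released table is $(RD(v)+\alpha)$-protective, also for itemsets with disjunctive items. Conversely, every union of classes is the cover of a PND itemset in each of these cases:*

1. *there is an ordered PND attribute with distinct values, and disjunctive items are allowed;*
2. *there are binary PND attributes $A_1,\dots,A_n$, with $A_i=0$ at the $i$-th tuple only.*

*Proof.* The tuples of a class have the same released PND values, so every cover is a union of classes. In case 1, distinct classes receive distinct ranges, and a disjunction selects any set of them. In case 2, $A_i$ is released as $1$ exactly outside the class of tuple $i$. Thus a union $U$ is the cover of $\{A_i=1: i\notin U\}$. □

So upper bounds on the excess apply with any PND attributes. Lower bounds apply to the guarantee of [15, Cor. 14] with one attribute, and to plain α-protection [15, Def. 5] with many attributes.

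All our lower bounds for two groups use the following datasets.

**Definition 3.** For an integer $k\ge1$, $\mathcal R_k$ denotes any dataset whose table is a positive integer multiple of
$$\big((4k+1)^2,\ 16k^2-1,\ 16k^2-1,\ (4k-1)^2\big).$$

Such a dataset is $1/8$-regular and in parity. Its share of protected tuples and its rate $p_-$ of negative decisions both equal $\frac12+\frac1{8k}$.

A partition is *t-close* if, in every class, each group that is present has a negative rate within $t$ of $p_-$. By [15, Thm. 10], this certifies the level $bd_{RD}(t)=\min\{2t,\,t+p_-,\,t+1-p_-,\,1\}$.

**Proposition 4.** *If a t-close partition of $\mathcal R_k$ has even one class of at most $2k$ tuples, then $bd_{RD}(t)\ge1/(4k)$.*

*Proof.* A fraction with denominator at most $2k$ either equals $1/2$ or differs from it by at least $1/(4k)$. In both cases it is at least $1/(8k)$ away from $p_-$. Hence $t\ge1/(8k)$. Also $p_-,1-p_-\ge3/8$. □

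## 3 Partitions with quadratically small excess

### 3.1 Putting Simpson's paradox to use

**Example 5.** Let $v=(31,30,30,30)$, so that $RD(v)=1/122\approx0.0082$, and allow classes of at most 21 tuples. Some class has $a>b$, and hence a protected negative rate of at least $11/21$. Since $p_-=61/121$, t-closeness certifies no level below $0.039$. The even split into $(6,5,5,5)$ and five copies of $(5,5,5,5)$ has a class with risk difference $1/22\approx0.045$.

Take instead one class $u=(11,5,5,0)$ and five copies of $u'=(4,5,5,6)$. Then $RD(u')<0$, and
$$RD(u+ju')=\frac{-j^2+16j-25}{(16+9j)(5+11j)}\le\frac{23}{2548}<0.0091\qquad(0\le j\le5).$$
With the same class sizes as the even split, the excess drops from $0.037$ to less than $0.001$. The price is that $RD(u)=-5/16$.

The example rests on a concavity of the risk difference. Let $w=n_1(v)/n$, let $p_1,p_2$ be the overall negative rates of the two groups, and put
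$$r=p_1-p_2,\qquad \theta=(1-w)(1-p_1)-wp_2 .$$
Define linear forms $z,y,h$ by writing the deviation of $x$ from proportionality as
$$x-\frac{n(x)}{n}\,v=(z-h,\ \ h,\ \ y+h,\ \ -z-y-h).\tag{1}$$

**Lemma 6.** *For a table $x$ of size $m$ that contains both groups,*
$$n_1(x)\,n_2(x)\,\big(RD(x)-r\big)=m(\theta z-h-wy)-zy-(1-r)z^2.\tag{2}$$

*Proof.* Write $x=(a,b,c,d)$. By (1), $n_1(x)=wm+z$ and $n_2(x)=(1-w)m-z$. Moreover,
$$e_1:=a-p_1n_1(x)=(1-p_1)z-h,\qquad e_2:=c-p_2n_2(x)=p_2z+y+h.$$
The left side of (2) is $e_1n_2(x)-e_2n_1(x)=m\big((1-w)e_1-we_2\big)-z(e_1+e_2)$. Substituting gives the claim. □

The last term of (2) is never positive. We may therefore let $z$ range widely, and use that freedom to round the first term much more finely than to the nearest integer.

### 3.2 The algorithm

Like *dSabre*, Alg. 1 first fixes the contingency tables of the classes and then fills them with tuples. The guarantee does not depend on how they are filled. The parameter $Q$ is a power of two.

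**Algorithm 1.** SkewedSplit$(v,k,Q)$

1. Let $\ell$ be an odd integer nearest to $Q\theta$. Define the linear form $\lambda=(\ell/Q)z-h-wy$.
2. Set $M=\lfloor n/k\rfloor$, $x_0=0$ and $x_M=v$.
3. For $0<j<M$, choose $x_j\in\mathbb Z^4$ with $n(x_j)=\lfloor jn/M\rfloor$ and
$$|y(x_j)|\le\tfrac12,\qquad |z(x_j)|\le\tfrac Q2,\qquad|\lambda(x_j)|\le\tfrac1{2Q}.$$
4. Return the tables $u_j=x_j-x_{j-1}$ for $1\le j\le M$.

**Theorem 7.** *Let $\mathcal R$ be γ-regular, let $Q\ge4$ be a power of two, and let $k$ be an integer with $6Q/\gamma\le k\le n$. In $O(n)$ arithmetic operations, Alg. 1 yields a partition whose classes have between $k$ and $2k-1$ tuples and contain all four kinds. It satisfies*
$$\text{excess}\le\frac1{2\gamma Q^2},\qquad\text{deficit}\le\frac1\gamma\Big(\frac2k+\frac{3Q^2}{k^2}\Big).$$

*Proof.* First we show that step 3 is possible. An integer vector $(a,b,c,d)$ is specified by freely choosing four integers: its size, $c-b$, $n_1$ and $b$. The size is prescribed. Choose $c-b$ so that $|y|\le1/2$. With these two fixed,
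$$\lambda=\frac{\ell n_1-Qb}{Q}+\text{constant}.$$
There are $Q$ consecutive values of $n_1$ with $|z|\le Q/2$. Since $\ell$ is coprime to $Q$, the numerator takes every integer value as $n_1$ runs over them and $b$ runs over $\mathbb Z$. Some choice therefore gives $|\lambda|\le1/(2Q)$, and it is found in $O(Q)$ operations. The forms $y,z,\lambda$ vanish at $x_0$ and $x_M$.

Next we show that the $u_j$ define a partition. They sum to $v$, and their sizes lie in $[k,2k-1]$ because $n/M$ does. Each has $|y|\le1$, $|z|\le Q$ and $|\lambda|\le1/Q$. From $|\theta|<1$ we get $|\ell|\le Q-1$, and so $|h|\le Q+1$. Every entry of (1) is thus at most $3Q\le\gamma k/2$ in absolute value. It follows that every entry of $u_j$ is at least $\gamma\,n(u_j)/2>0$.

Now let $U$ be a union of size $m$. It consists of at most $m/k$ classes, so
$$|y|\le\frac mk,\qquad|z|\le\frac{Qm}k\le\frac{\gamma m}6,\qquad|\lambda|\le\frac m{kQ}.$$
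Since $w,1-w\ge2\gamma$, we have
$$n_1(U)\,n_2(U)\ge\big(\tfrac{11}{12}\big)^2w(1-w)m^2\ge\tfrac56\,w(1-w)m^2.$$
Regularity also gives $w(1-w)\ge\gamma$. From $1-r=(1-p_1)+p_2\ge\gamma/w+\gamma/(1-w)$ we get $(1-r)w(1-w)\ge\gamma$.

We have $\theta z-h-wy=\lambda+(\theta-\ell/Q)z$ and $|\theta-\ell/Q|\le1/Q$. As $Q/k\le1/24$, the first two terms of (2) have total absolute value at most
$$\frac{m^2}{kQ}+\frac{25}{24}\cdot\frac{m|z|}Q.\tag{3}$$
Maximizing over $|z|$, the right side of (2) is at most
$$\frac{m^2}{kQ}+\Big(\frac{25}{24}\Big)^2\frac{m^2}{4(1-r)Q^2}\le\frac{m^2}{24Q^2}+\frac{7m^2}{24(1-r)Q^2}.$$
Hence $RD(U)-r\le\frac65\cdot\frac8{24}\cdot\frac1{\gamma Q^2}<\frac1{2\gamma Q^2}$.

For the deficit, use (3), $|z|\le Qm/k$, $Q\ge4$ and $1-r\le2$. The right side of (2) is at least $-m^2\big(\frac{31}{24k}+\frac{2Q^2}{k^2}\big)$. Since $n_1(U)n_2(U)\ge\frac56\gamma m^2$, the stated bound follows. □

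**Corollary 8.** *Let $\mathcal R$ be γ-regular and $0<\alpha\le\beta\le1$. For every integer $k$ with*
$$\frac{24\,\gamma^{-3/2}}{\sqrt{\alpha\beta}}\le k\le n,$$
*there is a partition with class sizes in $[k,2k-1]$, excess at most $\alpha$ and deficit at most $\beta$.*

*Proof.* Take the power of two with $2/\sqrt{\gamma\alpha}\le Q<4/\sqrt{\gamma\alpha}$. Then $Q\ge4$ and $6Q/\gamma\le k$. Thm. 7 gives excess at most $\alpha/8$ and deficit at most $\sqrt{\gamma\alpha\beta}/12+\gamma\beta/12\le\beta$. □

With $\beta=1$, the excess is $O(\gamma^{-3}k^{-2})$. The gain need not create reverse discrimination. If the dataset has $r>0$ and $\alpha\le r$, take $\beta=r$. Then every context has $0\le RD\le r+\alpha$, with classes of size $O(\gamma^{-3/2}/\sqrt{\alpha r})$.

## 4 Lower bounds

### 4.1 Small classes and fractional unions

Throughout this section the dataset is $\mathcal R_k$, and $\delta=1/(4k)$. Put $\Phi(x)=4(ad-bc)$. Every nonnegative table has $|\Phi(x)|\le n(x)^2$, and $\Phi$ vanishes when a group is absent. Since $4n_1(U)n_2(U)\le n(U)^2$, a partition with excess at most $\alpha$ and deficit at most $\beta$ satisfies
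$$-\beta\,n(U)^2\le\Phi(U)\le\alpha\,n(U)^2$$
on all unions.

Define the linear forms
$$H=a+d-b-c,\qquad D=a-d,\qquad G=D-\delta\,n(x),\qquad L=H-2\delta D+\delta^2n(x).$$
The forms $G$, $L$ and $b-c$ vanish at $v$, while $H(v)=\delta^2n$. Direct expansion gives
$$\Phi(x)=n(x)L(x)-G(x)^2+(b-c)^2,\qquad\Phi(\rho v+x)=\rho nL(x)+\Phi(x).\tag{4}$$
Thus $L=0$ is the tangent plane at $v$ to the surface of tables in parity. The dataset is chosen so that every small class leaves this plane at a definite angle.

**Lemma 9.** *A class $u$ of size $m\le k$ satisfies $|L(u)|\ge\delta\max\{|G(u)|,\ \delta m\}$. If $H(u)\ge1$, then $L(u)\ge1/2$.*

*Proof.* We have $2\delta|D|\le1/2$, $\delta^2m\le1/16$ and $\delta|G|\le5/16$. If the integer $H$ is nonzero, then $|L|\ge7/16$, which suffices. If $H\ge1$, then $L\ge1/2$.

If $H=0$, then $L=-\delta(D+G)$. For $D=0$ this gives $|L|=\delta|G|=\delta^2m$. For $D\ne0$, the number $G$ has the sign of $D$, because $\delta m\le1/4$. Then $|L|\ge\delta(1+|G|)$, which again suffices. □

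We pass from fractional unions to actual ones by the usual independent rounding.

**Lemma 10.** *Let $0\le\alpha\le1$ and $F(x)=\Phi(x)-\alpha\,n(x)^2$. Let $U$ include each class $u_i$ independently with probability $\rho_i$. Then*
$$\mathbb E\,F(U)\ge F\Big(\sum_i\rho_iu_i\Big)-2\sum_i\rho_i(1-\rho_i)\,n(u_i)^2.$$

*Proof.* As $F$ is a quadratic form, independence gives $\mathbb EF(U)=F(\sum\rho_iu_i)+\sum\rho_i(1-\rho_i)F(u_i)$. Also $F(u_i)\ge-2n(u_i)^2$. □

### 4.2 One-sided protection

The next bound needs protection only in contexts that cover a quarter of the dataset. It therefore survives the minimum support thresholds used in discrimination discovery.

**Theorem 11.** *Let $0\le\alpha\le1$. Suppose that a partition of $\mathcal R_k$ has $\Phi(U)\le\alpha\,n(U)^2$ for every union with $n(U)\ge n/4$. Then the fraction $\mu$ of tuples lying in classes of size at most $k$ satisfies*
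$$\mu\le64k^2\Big(\alpha+\frac{3\,DM}{n^2}\Big).$$

*Proof.* Assume $\mu>0$. Let $\sigma_i$ be the sign of $L(u_i)$ if $n(u_i)\le k$, and $0$ otherwise. Put
$$\bar\sigma=\frac1n\sum_i\sigma_in(u_i),\qquad\Delta=\sum_i\sigma_iu_i-\bar\sigma v,\qquad\Lambda=L(\Delta)=\sum_{n(u_i)\le k}|L(u_i)|.$$
Lemma 9 gives $\Lambda\ge\delta^2\mu n$ and $|G(\Delta)|\le\Lambda/\delta$. Since $n(\Delta)=0$, (4) gives $\Phi(\Delta)\ge-\Lambda^2/\delta^2$.

Let $s=\delta^2\mu n/(4\Lambda)\le1/4$ and $\rho_i=\frac12+s(\sigma_i-\bar\sigma)\in[0,1]$. The vector $x=\sum\rho_iu_i=v/2+s\Delta$ has size $n/2$. By (4),
$$\Phi(x)\ge\frac{ns\Lambda}2-\frac{s^2\Lambda^2}{\delta^2}=\delta^2n^2\Big(\frac\mu8-\frac{\mu^2}{16}\Big)\ge\frac{\delta^2\mu n^2}{16}.$$
Lemma 10 now yields
$$\mathbb EF(U)\ge\frac{\delta^2\mu n^2}{16}-\frac{\alpha n^2}4-\frac{DM}2.$$

On the other hand, $F(U)\le0$ when $n(U)\ge n/4$, and $F(U)\le n^2/16$ otherwise. The size $n(U)$ has mean $n/2$ and variance at most $DM/4$. By Chebyshev's inequality, $n(U)<n/4$ has probability at most $4DM/n^2$. Hence $\mathbb EF(U)\le DM/4$. Comparing the two bounds proves the theorem. □

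**Corollary 12.** *Let $n\ge384k^3$. Every partition of $\mathcal R_k$ with mean class size below $k/2$ has a union of at least $n/4$ tuples whose risk difference exceeds $1/(256k^2)$.*

*Proof.* Otherwise Thm. 11 applies with $\alpha=1/(256k^2)$. Since $3DM/n^2<3k/(2n)\le\alpha$, it gives $\mu\le1/2$. But then $DM\ge(1-\mu)nk\ge nk/2$, a contradiction. □

The mean class size is at most the largest one. So Cors. 8 and 12 determine both, in the worst case, as $\Theta(1/\sqrt\alpha)$ for each fixed $\gamma\le1/8$.

### 4.3 Two-sided protection

The deficit permitted in Cor. 8 is also necessary.

**Theorem 13.** *Let $0<\alpha\le\beta\le1$ and $n\ge128k^3/\alpha$. If $\mathcal R_k$ has a partition into classes of size at most $k$ with excess at most $\alpha$ and deficit at most $\beta$, then*
$$\alpha\beta k^2\ge\frac1{144}.$$

*Proof.* Let $S$ be the union of the classes with $H\ge1$, and let $m=n(S)$. Then
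$$m\ge H(S)\ge H(v)=\delta^2n\ge8k/\alpha.$$
There are at least $m/k$ classes in $S$, so $L(S)\ge m/(2k)$ by Lemma 9. The bound on the deficit gives $\Phi(S)\ge-\beta m^2$.

Put $\omega=\sqrt{\alpha/\beta}\le1$ and $\rho=m/(2n)$. Take $\rho_i=\rho+\omega/2$ for the classes in $S$, and $\rho_i=\rho$ for the others. Then $x=\sum\rho_iu_i=\rho v+\frac\omega2S$ has size at most $m$. By (4),
$$\Phi(x)=\frac{m\omega}4L(S)+\frac{\omega^2}4\Phi(S)\ge\frac{\omega m^2}{8k}-\frac{\alpha m^2}4.$$
The error term in Lemma 10 is at most $2k\,n(x)\le2km\le\alpha m^2/4$. Since $F\le0$ on every union,
$$0\ge\frac{\omega m^2}{8k}-\frac{\alpha m^2}4-\alpha m^2-\frac{\alpha m^2}4.$$
Thus $\sqrt{\alpha\beta}=\alpha/\omega\ge1/(12k)$. □

For $\beta=\alpha$ we obtain $k\ge1/(12\alpha)$. The order $1/\alpha$ in Prop. 4 is therefore unavoidable for any method that bounds $|RD|$ on all unions, as the proof of [15, Thm. 10] does.

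## 5 Information loss and other measures

### 5.1 Information loss

Consider one ordered PND attribute with $n$ distinct values. The loss metric used in [15] becomes
$$LM=\sum_{u\in\mathcal P}\frac{n(u)}n\cdot\frac{range(u)-1}{n-1},$$
where $range(u)$ is the number of values spanned by $u$. Call the dataset *interleaved* if every initial segment contains its proportional share of each kind, up to 4 tuples. Every table has such an ordering: give the $j$-th tuple of a kind with $c$ members the key $j/c$, and sort by key.

**Corollary 14.** *Let $\alpha>0$ be sufficiently small. Every sufficiently large, interleaved, $1/8$-regular dataset has a partition with excess at most $\alpha$ and $LM=O(1/(n\sqrt\alpha))$. There are arbitrarily large such datasets, in parity, on which this order is necessary. There are others, also in parity, on which every t-close partition with $bd_{RD}(t)\le\alpha$ has $LM=\Omega(1/(n\alpha))$.*

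*Proof.* Use Cor. 8 with $\beta=1$ and the least admissible $k$. Fill the classes by taking the tuples of each kind in increasing order. As in the proof of Thm. 7, each entry of $x_j$ is within $3Q$ of its proportional share. So the positions of the tuples of $u_j$ lie within $(3Q+4)/\gamma\le k$ of the interval $[n(x_{j-1}),n(x_j)]$. All ranges are therefore $O(k)$.

Conversely, $range(u)\ge n(u)$ gives $LM\ge(DM-n)/n^2$. Apply Cor. 12 with $k=\lfloor1/(16\sqrt\alpha)\rfloor$ for the second claim, and Prop. 4 with $k=\lfloor1/(5\alpha)\rfloor$ for the third. □

### 5.2 Other discrimination measures

On a table of size $m$, each of the seven measures of [15] departs from its parity value, in the discriminatory direction, by $ad-bc$ divided by a simple denominator.

| Departure | $RD$ | $ED$ | $RR-1$ | $1-RC$ | $OR-1$ | $ER-1$ | $1-EC$ |
|---|---|---|---|---|---|---|---|
| Denominator | $n_1n_2$ | $n_1m$ | $n_1c$ | $n_1d$ | $bc$ | $n_1(a+c)$ | $n_1(b+d)$ |

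**Corollary 15.** *For a γ-regular dataset in parity, the partition of Cor. 8 keeps all seven departures at most $\alpha/\gamma^2$ on every union. On the union given by Cor. 12, all seven exceed $1/(1024k^2)$, for a suitable choice of that union.*

*Proof.* In the first case, $ad-bc\le\alpha m^2/4$, and all entries of a union are at least $\gamma m/2$. Every denominator is then at least $\gamma^2m^2/4$.

In the second case, the proof of Cor. 12 gives a union with $\Phi(U)>m^2/(256k^2)$. Every denominator is at most $m^2$, and a zero denominator makes the measure infinite. □

## 6 Several protected groups

Multi-valued group attributes are among the open directions in [15]. Let group $0$ be the reference group and let groups $1,\dots,g$ be protected. Write $n_i(x)$ and $p_i(x)$ for the size and the negative rate of group $i$ in $x$, and put $RD_i=p_i-p_0$.

The excess is now the maximum of $RD_i(U)-RD_i(v)$ over all $i\ge1$ and all unions containing groups $i$ and $0$. Thus each group is measured against its own overall value. A dataset is γ-regular if each of its $2(g+1)$ kinds has at least $\gamma n$ tuples.

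**Theorem 16.** *For every $\gamma>0$ there is a constant $C$ with the following property. If $k\ge C$, every γ-regular dataset with $n\ge k^2$ has a partition with class sizes in $[k,2k-1]$, all kinds present in every class, and excess at most $Ck^{-4/3}$.*

*Proof.* Implied constants depend only on $\gamma$, which also bounds $g$. Put $q=v/n$, $w_i=n_i(q)$ and $\kappa=(1-w_0)/w_0$. Define a vector $\xi$ by $n_0(\xi)=-(1-w_0)$ and $n_i(\xi)=w_i$ for $i\ge1$, with the negative entry of each group $i\ge0$ equal to $p_i(v)n_i(\xi)+w_i$. Its entries sum to zero and have absolute value at most 2. For $|s|\le\gamma/4$,
$$RD_i(q+s\xi)-RD_i(q)=\frac s{1+s}-\frac s{1-\kappa s}=-\frac{(1+\kappa)s^2}{(1+s)(1-\kappa s)}\le-\frac{s^2}2.$$
Let $\xi_0=\gamma\xi/4$. Each $RD_i$ is Lipschitz on the vectors with all entries at least $\gamma/4$. So for $|s|\le1$ and $\|\varepsilon\|_\infty\le\gamma/4$,
$$RD_i(q+s\xi_0+\varepsilon)-RD_i(q)\le-\frac{\gamma^2s^2}{32}+O(\|\varepsilon\|_\infty).\tag{5}$$

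Let $\eta=k^{-1/3}$. Round $k(q+\eta\xi_0)$ to an integer table $u$ of size $k$, changing each entry by at most 1. Then $u/k=q+\eta\xi'$, where $\xi'=\xi_0+O(\eta^2)$. Form $\lfloor(1-\eta)n/k\rfloor$ classes with table $u$.

The number $n'$ of remaining tuples lies in $[\eta n,2\eta n]$. Their proportions are exactly $q-\nu\xi'$, where $\nu=\eta(n-n')/n'$. For large $k$ we have $\nu\in[1/4,1]$, and these proportions are at least $\gamma/4$. Sort the remaining tuples by kind and deal them cyclically into $\lfloor n'/k\rfloor$ classes. Each has size in $[k,2k-1]$ and proportions $q-\nu\xi'+O(1/k)$. In particular, for large $k$ all classes contain all kinds.

Consider a union that draws a fraction $\sigma$ of its tuples from the dealt classes. Its proportions are $q+s\xi'+O(\sigma/k)$, where $s=(1-\sigma)\eta-\sigma\nu\in[-1,1]$. This equation implies $\sigma\le4(\eta+|s|)$. The proportions are therefore $q+s\xi_0+O(|s|\eta^2+\eta^4)$. By (5), the increase of each $RD_i$ is at most
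$$-\frac{\gamma^2s^2}{32}+O(|s|\eta^2+\eta^4)\le O(\eta^4).\qquad\square$$

The rate $k^{-2}$ of the two-group case cannot be recovered.

**Theorem 17.** *For every $g\ge5$ there is $c_g>0$ such that the following holds for all sufficiently large $k$. There are arbitrarily large $\frac1{4(g+1)}$-regular datasets with $g$ protected groups in which every partition into classes of size at most $k$ has excess at least*
$$c_g\,k^{-(4g+4)/(3g-2)}.$$

*Proof.* See Appendix A. □

The exponent $(4g+4)/(3g-2)$ is below 2 for $g\ge5$, and it tends to $4/3$ as $g$ grows. So $4/3$ is the largest exponent that holds for every number of groups.

## 7 Related work

**Generalization for discrimination prevention.** The closest work is [15]. We use its model, and the idea of fixing class compositions before choosing tuples, which *dSabre* takes from *Sabre* [4]. Hajian, Domingo-Ferrer and Farràs [11] search for optimal full-domain generalizations that are both anonymous and α-protective. González-Zelaya et al. [9] combine privacy and fairness through microaggregation. We know of no earlier tight bound relating class size to α-protection. Massaging [12] changes decisions in order to reach overall parity. Cor. 12 shows that parity alone does not make small classes safe.

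**Class size for t-closeness.** For a ranked confidential attribute, Soria-Comas et al. [17, Props. 1 and 2] prove lower and upper bounds of order $1/k$ on the closeness of a class of $k\ll n$ tuples. Prop. 4 is an elementary binary analogue, included as a baseline. Thm. 7 shows that this barrier does not carry over to α-protection.

**Fair clustering.** Fairlet decompositions [5], also studied for general union-closed constraints [1], split data into small balanced sets. Essentially fair clusterings [3] meet proportion constraints up to a constant additive error per cluster, which is an error of order $1/k$ in the proportions. The proportion constraints in these works are linear in the counts. Our gain comes from the curvature of the risk difference.

**Geometry of contingency tables.** The saddle shape of the independence surface is classical [7]. Good and Mittal [10] study when pooling tables preserves a measure of association. That confounding acts through a product of two imbalances underlies the square-root Cornfield conditions of Ding and VanderWeele [6]. Identities (2) and (4) express the same geometry. Our contribution is to combine it with the integrality of the classes.

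**One-sided discrepancy.** Shekhovtsov et al. [16] separate one-sided from two-sided discrepancy in the fair division of goods. Their constraints are linear and concern individual bundles, whereas ours are nonlinear and concern all unions. The rounding in Lemma 10 is a standard use of the probabilistic method [8].

## 8 Conclusions

For two groups and regular datasets, we have determined the worst-case class size needed to protect all unions of classes. It is $\Theta(1/\sqrt{\alpha\beta})$ for excess $\alpha$ and deficit $\beta\ge\alpha$. Sanitization through t-closeness pays the two-sided price $1/\alpha$, while one-sided protection needs only $1/\sqrt\alpha$. With many protected groups a smaller gain remains, with limiting exponent $4/3$.

The results are theoretical, and we have not run experiments or optimized the constants. The skewed classes give up t-closeness for small $t$, and with it the corresponding protection against attribute disclosure. The lower bounds need not apply when only a few unions are contexts.

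Open questions include the exact exponent for each fixed $g\ge2$, the case in which all protected groups share one threshold, and the best dependence on $\gamma$.

## A Appendix

We prove Thm. 17. The idea is that a good partition forces the vector of group rates to lie near a combination of just two short integer vectors, and most vectors do not.

Let $\alpha=c\,k^{-(4g+4)/(3g-2)}$, where $c\in(0,1)$ will be chosen depending on $g$. Take $k$ large enough that $k^{-2}\le\alpha\le k^{-1}$. Implied constants depend only on $g$.

Let $I=[\frac1{4k},\frac1{2k}]$, take a rational vector $\boldsymbol\delta=(\delta_1,\dots,\delta_g)\in I^g$, and set $\delta_0=0$. Consider the datasets with $N$ tuples in each group, in which group $i$ has negative rate $(1+\delta_i)/2$. They exist for infinitely many $N$ and are $\frac1{4(g+1)}$-regular. Call $\boldsymbol\delta$ *easy* if infinitely many of them have a partition with class sizes at most $k$ and excess at most $\alpha$. It suffices to find a rational $\boldsymbol\delta$ that is not easy.

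**Lemma 18.** *Let $B=11\sqrt\alpha\,k$. If $\boldsymbol\delta$ is easy, there are integer vectors $A,A'\in[-B,B]^g$ and reals $\rho\in[1/k,g+1]$ and $\rho'\in[0,g+1]$ such that*
$$\|\boldsymbol\delta-\rho A-\rho'A'\|_\infty=O(\alpha).$$

*Proof.* There are finitely many tables $u$ with $1\le n(u)\le k$. Along a subsequence of the partitions, the number of classes with table $u$, divided by $N$, converges to some $\mu_u$. Keep the tables with $\mu_u>0$. Then $\bar v=\sum\mu_uu$ is the table of the dataset, scaled so that every group has size 1.

Let $J_i(x)$ be the number of negative decisions minus the number of positive decisions in group $i$. For $i\ge1$, define
$$Y=J_0,\qquad X_i=n_i-n_0,\qquad H_i=J_i-J_0,\qquad L_i=H_i-\delta_in_i.$$
The forms $Y,X_i,L_i$ vanish at $\bar v$, and $H_i$ is an integer on each class. After clearing denominators, the bound on the excess reads
$$n_0L_i-YX_i\le2\alpha\,n_0n_i.$$
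This inequality also holds for unions that lack group $0$ or group $i$. By taking limits and using homogeneity, it holds for every nonnegative combination of the tables we kept.

Let $Z=\{\sum s_u\mu_uu:|s_u|\le1\}$. This set is convex and symmetric, and $|n_i|\le1$ and $|X_i|\le2$ on it. For $\Delta\in Z$ and $0\le s\le1/2$, the two vectors $\bar v\pm s(\Delta-n_0(\Delta)\bar v)$ are nonnegative combinations with $n_0=1$ and $n_i\le2$. Hence
$$s\,|L_i(\Delta)|\le4\alpha+s^2\,Y(\Delta)X_i(\Delta).\tag{6}$$
We draw three consequences.

*(a) If $\Delta\in Z$ has $Y(\Delta)=0$ or $X_i(\Delta)=0$, then $|L_i(\Delta)|\le8\alpha$.* This is (6) with $s=1/2$.

*(b) If $\Delta\in Z$ has $Y(\Delta)=0$, then $|X_i(\Delta)|\le192\alpha k$.* Since $H_i(u)$ is an integer and $\delta_in_i(u)\le1/2$, we have $|L_i(u)|\ge\delta_in_i(u)$. Thus $\Delta_1=\sum\operatorname{sign}(L_i(u))\mu_uu\in Z$ has $L_i(\Delta_1)\ge\delta_i$. The vector
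$$\tfrac14\big(X_i(\Delta)\Delta_1-X_i(\Delta_1)\Delta\big)$$
lies in $Z$ and has $X_i=0$. Applying (a) to it and to $\Delta$ gives $|X_i(\Delta)|\,\delta_i\le32\alpha+16\alpha$. As $\delta_i\ge1/(4k)$, this proves (b).

*(c) Call $u$ $i$-heavy if $|L_i(u)|>10\sqrt\alpha\,k$. Then the sum of $\mu_u|L_i(u)|$ over the $i$-heavy tables is at most $10\alpha$.* Let $\Delta=\sum\operatorname{sign}(L_i(u))\mu_uu$ and $m=\sum\mu_un(u)$, both sums being over those tables. Then $|Y(\Delta)|,|X_i(\Delta)|\le m$ and $L_i(\Delta)\ge10\sqrt\alpha\,m$. If $m\ge2\sqrt\alpha$, then (6) with $s=\sqrt\alpha/m$ gives $L_i(\Delta)\le5\sqrt\alpha\,m$, a contradiction. So $m<2\sqrt\alpha$, and (6) with $s=1/2$ gives $L_i(\Delta)\le10\alpha$.

Since $Y(\bar v)=0$, we can match the weight of the tables with $Y>0$ against the weight of those with $Y<0$. This writes $\bar v$ as a finite sum of nonzero pieces
$$\pi=\rho u+\rho'u',\qquad\rho\ge\rho'\ge0,\qquad Y(\pi)=0,$$
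in which each table $u$ has total weight $\mu_u$. A table with $Y=0$ forms a piece by itself, with $\rho'=0$.

Every signed sum of the pieces lies in $Z$ and has $Y=0$. So (a) and (b) give
$$\sum_\pi|L_i(\pi)|\le8\alpha,\qquad\sum_\pi|X_i(\pi)|\le192\alpha k.$$
Let $T_i(\pi)$ be the part of $\rho|L_i(u)|+\rho'|L_i(u')|$ contributed by $i$-heavy tables. By (c), $\sum_\pi T_i(\pi)\le10\alpha$. The sizes of the pieces add up to $g+1$. By averaging, some piece, rescaled to size $g+1$, satisfies
$$\sum_{i=1}^g\Big(|L_i(\pi)|+\frac{|X_i(\pi)|}k+T_i(\pi)\Big)\le210\,g\alpha.$$

For this piece, $\rho\,n(u)+\rho'n(u')=g+1$ gives $1/k\le\rho\le g+1$. The bounds on the $X_i$ give $n_i(\pi)=1+O(\alpha k)$, and so $\delta_in_i(\pi)=\delta_i+O(\alpha)$. The bound on $L_i$ then gives
$$\delta_i=\rho H_i(u)+\rho'H_i(u')+O(\alpha).$$

Finally, $|H_i(u)|\le|L_i(u)|+1/2$ and $\sqrt\alpha\,k\ge1$. If $u$ is not $i$-heavy, set $A_i=H_i(u)$, so that $|A_i|\le B$. If it is, set $A_i=0$. This changes the right side by $\rho|H_i(u)|\le2T_i(\pi)=O(\alpha)$. Define $A'_i$ from $u'$ in the same way. □

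*Proof of Theorem 17.* In Lemma 18, round $\rho$ and $\rho'$ up to multiples of $\alpha/B$. The error remains $O(\alpha)$, and there are $O((B/\alpha)^2)$ possible pairs.

Fix one pair and one coordinate $i$. There are $O(B)$ values of $A'_i$. For each of them, only $O(1)$ integers $A_i$ put $\rho A_i+\rho'A'_i$ within $O(\alpha)$ of $I$, because $\rho\ge1/k$ and $\alpha\le1/k$.

All easy vectors therefore lie in a finite union of closed cubes of total volume $O\big((B/\alpha)^2(B\alpha)^g\big)$. Relative to the volume $(4k)^{-g}$ of $I^g$, this is
$$O\Big(\frac{k^2}\alpha\big(\alpha^{3/2}k^2\big)^g\Big)=O\big(\alpha^{(3g-2)/2}k^{2g+2}\big)=O\big(c^{(3g-2)/2}\big).$$
Choose $c=c_g$ so that this ratio is below 1. The interior of $I^g$ then has a nonempty open subset outside the cubes. That subset contains a rational vector, which is not easy. □
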